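\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\CC}{\mathbb{C}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\Dreg}{D^{\mathrm{reg}}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}

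\title{The regularized channel relative entropy has no finite-letter formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best constant in the chain rule for the quantum relative entropy is the regularized channel relative entropy, which is also the Stein exponent of channel discrimination. We prove that it has no finite-letter formula once the input dimension is at least two and the output dimension at least five. No finite combination of entropies, norms and optimizations over systems of bounded dimension equals it, even on a dense set of channel pairs. The obstruction is an explicit polynomial family that is additive exactly when its parameter is a power of $1/2$.
We then decide whether the reference system in the amortized channel relative entropy can be bounded, provided the second Choi matrix is positive definite or the two Choi matrices have the same support. For such a pair, some finite dimension suffices if and only if the channel relative entropy is additive. For almost every pair, no finite dimension suffices. The proof uses a strengthening of the chain rule by a recovery term.
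\end{abstract}

\section{Introduction}
The quantum \emph{relative entropy} $D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$ cannot grow when both of its arguments pass through the same channel. It can grow when they pass through different channels $\cE$ and $\cF$ from $A$ to $B$. For classical channels the largest increase is $\max_x D(\cE(\cdot|x)\|\cF(\cdot|x))$. The direct quantum analogue of this number is the \emph{channel relative entropy}
\begin{align*}
D(\cE\|\cF):=\max_{\phi_{RA}}D\big(\cE(\phi_{RA})\|\cF(\phi_{RA})\big)\,,
\end{align*}
where the reference system $R$ is a copy of $A$. Fang, Fawzi, Renner and Sutter~\cite{FFRS} showed that this is too small in general. Their chain rule reads
\begin{align}\label{eq_chain}
D\big(\cE(\rho_{RA})\|\cF(\sigma_{RA})\big)\le D(\rho_{RA}\|\sigma_{RA})+\Dreg(\cE\|\cF)\,,
\end{align}
with $\Dreg(\cE\|\cF):=\lim_{n}\frac1nD(\cE^{\otimes n}\|\cF^{\otimes n})$, and this constant is optimal. That is, if
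\begin{align*}
D^A_r(\cE\|\cF):=\sup_{\rho_{RA},\sigma_{RA}:\ \dim R\le r}\big\{D\big(\cE(\rho_{RA})\|\cF(\sigma_{RA})\big)-D(\rho_{RA}\|\sigma_{RA})\big\}
\end{align*}
denotes the \emph{amortized channel relative entropy}~\cite{WBHK} with a reference of dimension at most $r$, then
\begin{align}\label{eq_collapse}
\Dreg(\cE\|\cF)=\sup_{r}D^A_r(\cE\|\cF)\,.
\end{align}
We call the pair $(\cE,\cF)$ \emph{additive} if $\Dreg(\cE\|\cF)=D(\cE\|\cF)$.

Both sides of~\eqref{eq_collapse} involve systems of unbounded size. Whether the reference can be taken to be a copy of $A$ was left open in~\cite{FFRS}. More generously, one may ask if
\begin{align}\label{eq_hope}
\Dreg(\cE\|\cF)\stackrel{?}{=}D^A_r(\cE\|\cF)\quad\text{for some finite } r\,.
\end{align}
A bound on $r$ in terms of the channel dimensions would give a single-letter formula for the constant in the chain rule. The broader question is whether there is any such formula at all.

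In this paper we answer both questions negatively. We first construct an isometric channel $\cE$ from a qubit to a five-level system, and channels $\cF_x$ that depend polynomially on $x\in(0,\frac12]$, such that
\begin{align}\label{eq_powers}
\Dreg(\cE\|\cF_x)=D(\cE\|\cF_x)\quad\Longleftrightarrow\quad x\in\{\tfrac12,\tfrac14,\tfrac18,\dots\}\,.
\end{align}
By a theorem of Wilkie~\cite{Wilkie}, an equation between finite-letter expressions cannot have infinitely many isolated solutions. Hence $\Dreg$ has no finite-letter formula when $\dim A\ge2$ and $\dim B\ge5$ (Theorem~\ref{thm_noFormula}). The definition, given in Section~\ref{sec_prelim}, allows any fixed number of channel uses, auxiliary systems and nested optimizations.

We then treat~\eqref{eq_hope} for individual pairs. Suppose that the Choi matrix of $\cF$ is positive definite, or has the same support as that of $\cE$. Theorem~\ref{thm_dichotomy} states that~\eqref{eq_hope} holds if and only if the pair is additive. So for almost every pair, and for the qubit example of~\cite{FFRS}, the chain rule is strict for all finite-dimensional states of finite relative entropy. The assumption on the Choi matrices cannot be omitted (Remark~\ref{rmk_exact}). A main step in the proof is the inequality
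\begin{align}\label{eq_recIntro}
D\big(\cE(\rho)\|\cF(\sigma)\big)+D_{\mathbb M}\big(\rho\,\|\,\cR_{\sigma,\cF}\circ\cE(\rho)\big)\le D(\rho\|\sigma)+\Dreg(\cE\|\cF)\,,
\end{align}
valid whenever the right-hand side is finite (Theorem~\ref{thm_recovery}). Here $D_{\mathbb M}$ is the measured relative entropy and $\cR_{\sigma,\cF}$ is the universal recovery map. This contains~\eqref{eq_chain} and, for $\cE=\cF$, the recoverability theorem in the form of~\cite{SBT}; see also~\cite{FR,JRSWW}.

The closest earlier work is by Xu and Fang~\cite{XF}. They showed that a finite $\Dreg$ is attained at a finite \emph{blocklength} only for additive pairs, and that almost every pair is non-additive. They also showed that two uses decide additivity for qubit channels and for pairs with an optimal input of full rank, and they bounded the reference dimension needed to \emph{approximate} $\Dreg$. These results leave~\eqref{eq_hope} open. Indeed, in Remark~\ref{rmk_exact} a non-additive pair satisfies~\eqref{eq_hope} with $r=1$. We use their integral formula for the derivative of the relative entropy. The need for unbounded auxiliary dimension was recently shown for a different quantity, the capacity assisted by symmetric side channels~\cite{Qss}.

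Simple formulas for other quantities have been ruled out through uncomputability~\cite{Agarwal,Xiao}, and algebraic descriptions through transcendence~\cite{BW}. Neither argument applies here, because $\Dreg$ is computable~\cite{SS,XF} and our formulas may contain logarithms. Our results do not exclude formulas with infinite-dimensional auxiliary objects, of which~\eqref{eq_collapse} is one, and we obtain no lower bound on the rate at which $\Dreg-D^A_r$ decays.

Section~\ref{sec_formula} proves~\eqref{eq_powers}, Section~\ref{sec_strong} proves~\eqref{eq_recIntro}, and Section~\ref{sec_reference} treats~\eqref{eq_hope}. Section~\ref{sec_disc} describes the consequences for channel discrimination.

\section{Preliminaries}\label{sec_prelim}
All systems are finite-dimensional and logarithms are natural. Powers and logarithms of positive semidefinite operators are taken on the support, and $\rho\ll\sigma$ means $\supp\rho\subseteq\supp\sigma$. We set $\eta(X):=X\log X$ and $H(X):=-\tr\eta(X)$. The set of channels from $A$ to $B$ is $\TPCP(A,B)$, and $J^{\cE}$ is the Choi matrix of $\cE$. Identities on reference systems are omitted.

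The quantities $D(\cE\|\cF)$ and $\Dreg(\cE\|\cF)$ are finite exactly when $J^{\cE}\le c\,J^{\cF}$ for some $c$. In that case $c\,\cF-\cE$ is completely positive, and the Kraus operators of $\cE$ lie in the linear span $\cK$ of the Kraus operators of $\cF$. For such a pair and positive semidefinite $\rho\ll\sigma$ on $R\otimes A$, not necessarily normalized, we write
\begin{align*}
\hat\rho:=\cE(\rho)\,,\qquad\hat\sigma:=\cF(\sigma)\,,\qquad\Delta(\rho,\sigma):=D(\hat\rho\|\hat\sigma)-D(\rho\|\sigma)\,.
\end{align*}
The same convention for hats applies to $\rho'$, $\sigma'$ and so on. The function $\Delta$ is homogeneous of degree one in $\rho$ and of degree zero in $\sigma$. The chain rule thus says that $\Delta(\rho,\sigma)\le\Dreg(\cE\|\cF)\tr\rho$. If the $\sigma_k$ have orthogonal supports and $\rho_k\ll\sigma_k$, possibly with $\rho_k=0$, then joint convexity of the output relative entropy gives
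\begin{align}\label{eq_directSum}
\Delta\Big(\sum_k\rho_k,\sum_k\sigma_k\Big)\le\sum_k\Delta(\rho_k,\sigma_k)\,.
\end{align}

We need two derivatives. Let $\mu(t):=\pi/(2\sinh^2\pi t)$. Integrals against $\mu$ run over $\R$ and are principal values at $t=0$. We have $\frac u2\coth\frac u2=1+\int\mu(t)(1-\cos ut)\dd t$, and in particular $\int\mu(t)t^2\dd t=\frac16$. The divided difference of $\eta$ at $y,y'$ equals $\frac12\log(yy')+\frac u2\coth\frac u2$ with $u=\log(y/y')$. Hence, as in~\cite[Lemma~4.4]{XF}, the derivative of $\eta$ at $Y>0$ is
\begin{align}\label{eq_dEta}
\eta'_Y(X)=X+\tfrac12\{X,\log Y\}-\int\mu(t)\big(Y^{it}XY^{-it}-X\big)\dd t\,.
\end{align}
With the probability density $\beta_0(t):=\frac\pi2(\cosh\pi t+1)^{-1}$, the derivative of the logarithm is~\cite{SBT}
\begin{align}\label{eq_dLog}
\log'_Y(X)=\int\beta_0(t)\,Y^{-z}XY^{-\bar z}\dd t\,,\qquad z:=\tfrac{1+it}2\,.
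\end{align}
With the same $z$, the \emph{universal recovery map}~\cite{JRSWW} is
\begin{align*}
\cR_{\sigma,\cF}(X):=\int\beta_0(t)\,\sigma^{z}\cF^\dagger\big(\hat\sigma^{-z}X\hat\sigma^{-\bar z}\big)\sigma^{\bar z}\dd t\,.
\end{align*}
It maps states on $\supp\hat\sigma$ to states on $\supp\sigma$. The \emph{measured relative entropy} of two states is~\cite{BFT}
\begin{align}\label{eq_measured}
D_{\mathbb M}(\rho\|\rho')=\sup_{\omega>0}\big\{\tr\rho\log\omega+1-\tr\rho'\omega\big\}\,.
\end{align}
It is nonnegative and vanishes only if $\rho=\rho'$.

Finally we say what a finite-letter formula is. A subset of $\R^k$ is \emph{definable} if it is described by a finite statement built from real constants, $+$, $\cdot$, $\exp$, $=$, $<$, logical connectives and quantifiers over real variables. A function $\Phi$ with values in $[-\infty,\infty]$ is definable if the set $\{(p,y):\Phi(p)\le y\}$ is. For fixed $A$ and $B$, a \emph{finite-letter formula} is a definable function of the real and imaginary parts of the entries of $J^{\cE}$ and $J^{\cF}$. The formula may depend on the dimensions in any way.

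This class is large. It contains fixed tensor powers and partial traces. It contains matrix logarithms, exponentials and real powers, since one can quantify over an eigenbasis, and therefore all the usual entropies, R\'enyi divergences and Schatten norms. It is closed under suprema and infima over states, measurements and channels of fixed dimension, and under limits in real parameters. We use two facts about it.
\begin{enumerate}
\item[(F1)] A definable subset of $\R$ is a finite union of points and intervals~\cite{Wilkie}.
\item[(F2)] A definable function on a definable open set is continuous on a dense open definable subset. This follows from (F1) by cell decomposition~\cite[Chapter~3]{vdD}.
\end{enumerate}

\section{The optimal constant in the chain rule}

\subsection{Non-existence of a finite-letter formula}\label{sec_formula}
We begin with a class of pairs that can be analyzed at every blocklength. Take operators $K_0,K_1,K_2:A\to B_0$ and numbers $\tau_0,\tau_1,\tau_2>0$ such that $V:=\sum_jK_j$ is an isometry and $W:=3\sum_j\tau_jK_j^\dagger K_j\le\id$. Define channels into $B:=B_0\oplus\CC\ket\bot$ by
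\begin{align}\label{eq_class}
\cE(X):=VXV^\dagger\,,\qquad\cF(X):=3\sum_j\tau_jK_jXK_j^\dagger+\tr\big[(\id-W)X\big]\proj\bot\,.
\end{align}
Set
\begin{align*}
a:=-\frac13\sum_j\log\tau_j\,,\qquad V_t:=\sum_j\tau_j^{it}K_j\,,\qquad N:=-\frac12\sum_j(\log\tau_j)\big(V^\dagger K_j+K_j^\dagger V\big)\,.
\end{align*}
With $N_l$ denoting $N$ on the $l$-th factor of $A^{\otimes n}$, let
\begin{align*}
G_n:=\sum_{l=1}^nN_l+\int\mu(t)\big((V_t^\dagger V_t)^{\otimes n}-\id\big)\dd t\,.
\end{align*}

\begin{lemma}[Tangent bound]\label{lem_tangent}
For the channels~\eqref{eq_class}, $D(\cE^{\otimes n}\|\cF^{\otimes n})$ is at most the largest eigenvalue of $G_n$. Suppose in addition that a unit vector $\ket0$ satisfies $\bra0K_j^\dagger K_k\ket0=\delta_{jk}/3$. Then $D(\cE^{\otimes n}\|\cF^{\otimes n})\ge na$, with equality if and only if $G_n\le na\,\id$.
\end{lemma}
\begin{proof}
It suffices to consider pure inputs $\ket\psi\in R\otimes A^{\otimes n}$. Let $\tau:=\diag(\tau_0,\tau_1,\tau_2)^{\otimes n}$ and $\ket\xi:=(\sum_j(3\tau_j)^{-1/2}\ket j)^{\otimes n}$. Define a linear map $Z$ by
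\begin{align*}
Z\ket{j_1\cdots j_n}:=\Big(\bigotimes_{l}\sqrt{3\tau_{j_l}}\,K_{j_l}\Big)\ket\psi\,.
\end{align*}
Then $V^{\otimes n}\ket\psi=Z\ket\xi$. The operator $\cF^{\otimes n}(\psi)$ is block diagonal with respect to the positions of the flag $\bot$, and its block without flags is $ZZ^\dagger$. With $w:=Z^\dagger Z$ we therefore have
\begin{align*}
D\big(\cE^{\otimes n}(\psi)\|\cF^{\otimes n}(\psi)\big)=-\bra\xi Z^\dagger\log(ZZ^\dagger)Z\ket\xi=-\bra\xi\eta(w)\ket\xi=:f(w)\,.
\end{align*}
The matrix $w$ depends linearly on the marginal of $\psi$ on $A^{\otimes n}$, and $f$ is concave because $\eta$ is operator convex.

Note that $\bra\xi\tau\ket\xi=\bra\xi w\ket\xi=1$, that $\eta'_\tau(\tau)=\tau+\eta(\tau)$, and that $Z\tau^{it}\ket\xi=V_t^{\otimes n}\ket\psi$. By~\eqref{eq_dEta}, the tangent of $f$ at $\tau$ takes at $w$ the value
\begin{align*}
1-\bra\xi\eta'_\tau(w)\ket\xi=-\mathrm{Re}\,\bra\xi w\log\tau\ket\xi+\int\mu(t)\big(\|V_t^{\otimes n}\ket\psi\|^2-1\big)\dd t=\bra\psi G_n\ket\psi\,.
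\end{align*}
Concavity gives the first claim.

Under the additional assumption, the input $\ket0^{\otimes n}$ has $w=\tau$, and $f(\tau)=na$. If $G_n\le na\,\id$, this input is optimal by the first claim. Otherwise choose $\psi$ with $\bra\psi G_n\ket\psi>na$. Then $f((1-\eps)\tau+\eps w)>na$ for small $\eps>0$, and this value is achieved by purifying the corresponding mixture of the two input marginals.
\end{proof}

Now let $A=\CC^2$, $B_0=\CC^4$ and $x\in(0,\frac12]$. Put $\kappa:=x/16$ and choose
\begin{align}\label{eq_family}
K_j:=\tfrac1{\sqrt3}\ket j\bra0+g_j\ket3\bra1\,,\qquad(g_0,g_1,g_2):=\big(\tfrac12+\kappa,\tfrac12,-\kappa\big)\,,\qquad(\tau_0,\tau_1,\tau_2):=\big(\tfrac12,\tfrac14,\tfrac x2\big)\,.
\end{align}
Then $K_j^\dagger K_k=\diag(\delta_{jk}/3,\,g_jg_k)$. Since $\sum_jg_j=1$, the operator $V$ is an isometry that does not depend on $x$. Since $\sum_j\tau_j\le1$ and $3g_j^2\le1$, we have $W\le\id$. Let $\cE$ and $\cF_x$ be the channels~\eqref{eq_class}. The Choi matrix of $\cF_x$ is a polynomial in $x$.

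\begin{proposition}[Additivity at the powers of $1/2$]\label{prop_powers}
For every $x\in(0,\frac12]$ we have $D(\cE\|\cF_x)=\frac13\log\frac{16}x$. The pair $(\cE,\cF_x)$ is additive if and only if $x=2^{-s}$ for an integer $s$.
\end{proposition}
\begin{proof}
Write $x=2^{-s}$ with real $s\ge1$. The additional assumption of Lemma~\ref{lem_tangent} holds, and $N=\diag(a,b)$ with
\begin{align*}
a=\tfrac{4+s}3\log2=\tfrac13\log\tfrac{16}x\,,\qquad b=\big(\tfrac32-\kappa s\big)\log2\le a-\tfrac16\log2\,.
\end{align*}
Moreover $V_t^\dagger V_t=\diag(1,\varphi(t))$, where
\begin{align*}
\varphi(t)=\big|1-\tfrac u2+\kappa v\big|^2\,,\qquad u:=1-2^{-it}\,,\qquad v:=1-2^{-ist}\,.
\end{align*}
The eigenvalues of $G_n-na\,\id$ are thus
\begin{align}\label{eq_eigen}
e_m:=m(b-a)+\int\mu(t)\big(\varphi(t)^m-1\big)\dd t\,,\qquad m=0,\dots,n\,.
\end{align}
Using $2\,\mathrm{Re}\,u=|u|^2$ and $2\,\mathrm{Re}\,v=|v|^2$, we find
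\begin{align}\label{eq_phi}
\varphi-1=-\tfrac12|u|^2+\kappa|v|^2+\big|\tfrac u2-\kappa v\big|^2\le-\tfrac14|u|^2+\kappa|u||v|+(\kappa+\kappa^2)|v|^2\,.
\end{align}
In particular $\varphi(t)-1=O(t^2)$. From $s2^{-s}\le1$ and $s^22^{-s}\le2$ we also get
\begin{align}\label{eq_kappa}
\kappa s+(\kappa+\kappa^2)s^2\le\tfrac14\,.
\end{align}

For every $s$ we have $|u|\le|t|\log2$ and $|v|\le s|t|\log2$. So~\eqref{eq_phi} and~\eqref{eq_kappa} give $\varphi(t)-1\le\frac14t^2\log^22$, and therefore $e_1\le-\frac16\log2+\frac1{24}\log^22<0$. By Lemma~\ref{lem_tangent}, $D(\cE\|\cF_x)=a$.

If $s$ is an integer, then $|v|\le s|u|$ for all $t$. Now~\eqref{eq_phi} and~\eqref{eq_kappa} give $\varphi\le1$. Hence $e_m<0$ for all $m\ge1$, and the pair is additive.

If $s$ is not an integer, then at $t=2\pi/\log2$ we have $u=0$ and $v\ne0$. So $\varphi>1$ near this point, and the positive part of the integrand in~\eqref{eq_eigen} contributes an amount that grows exponentially in $m$. The negative part contributes at least $-m\int\mu|\varphi-1|$, which is linear in $m$. Thus $e_n>0$ for large $n$, and $D(\cE^{\otimes n}\|\cF_x^{\otimes n})>na$. By superadditivity, $\Dreg(\cE\|\cF_x)>a$.
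\end{proof}

\begin{theorem}[No finite-letter formula]\label{thm_noFormula}
Let $\dim A\ge2$ and $\dim B\ge5$. No finite-letter formula agrees with $\Dreg$ on a dense subset of $\TPCP(A,B)\times\TPCP(A,B)$. In particular, $\Dreg$ itself is not given by a finite-letter formula.
\end{theorem}
\begin{proof}
We may regard $\cE$ and $\cF_x$ as channels from $A$ to $B$. To do so, precede them by a channel from $A$ to $\CC^2$ that acts as the identity on a qubit subspace, and embed the output in $B$. This changes neither $D$ nor $\Dreg$. If $x\mapsto\Dreg(\cE\|\cF_x)$ were definable, then so would be the set
\begin{align*}
\big\{x\in(0,\tfrac12]:\Dreg(\cE\|\cF_x)\le\tfrac13\log\tfrac{16}x\big\}=\big\{\tfrac12,\tfrac14,\tfrac18,\dots\big\}\,,
\end{align*}
which contradicts (F1).

Suppose now that a definable $\Phi$ agrees with $\Dreg$ on a dense set. The relative interior $\mathcal O$ of the set of channel pairs consists of the pairs with two positive definite Choi matrices. The function $\Dreg$ is convex by~\eqref{eq_collapse} and finite on $\mathcal O$, so it is continuous on $\mathcal O$. By (F2), $\Phi$ is continuous on a dense open definable set $\mathcal U\subseteq\mathcal O$. Hence $\Phi=\Dreg$ on $\mathcal U$. For every pair $p$ with $\Dreg(p)<\infty$ it follows that
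\begin{align*}
\Dreg(p)=\liminf_{p'\to p,\ p'\in\,\mathcal U}\Phi(p')\,.
\end{align*}
Here ``$\le$'' holds because $\Dreg$ is a supremum of lower semicontinuous functions. For ``$\ge$'', use convexity along a segment from $p$ into $\mathcal O$ and then continuity on $\mathcal O$. The right-hand side is definable in $p$, contrary to the first paragraph.
\end{proof}

The proof uses only (F1) and (F2). It therefore remains valid if formulas may contain further functions, as long as the resulting structure is o-minimal in the sense of~\cite{vdD}.

\begin{remark}[No finite test for additivity]
The numbers $e_m$ are continuous in $x$, and they are negative at $x=\frac12$ for all $m\ge1$. So for every $n$ there is an $x$ slightly below $\frac12$ with
\begin{align*}
D(\cE\|\cF_x)=\tfrac1nD(\cE^{\otimes n}\|\cF_x^{\otimes n})<\Dreg(\cE\|\cF_x)\,.
\end{align*}
The two-use test of~\cite{XF} therefore does not extend to all pairs, even if two is replaced by a number that depends on the dimensions.
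\end{remark}

\subsection{Two strengthened chain rules}\label{sec_strong}
From now on $\cE,\cF\in\TPCP(A,B)$ are arbitrary channels with $D(\cE\|\cF)<\infty$. Because~\eqref{eq_chain} holds for every reference system, it can be made to improve itself. We enlarge $R$ by a clock that absorbs the eigenvalues of $\sigma$. The construction is a finite version of the crossed product~\cite{Takesaki}, and is similar to the coherence reservoir of~\cite{Aberg}.

Fix states $\rho\ll\sigma$ on $R\otimes A$, and let $\sigma=\sum_je^{\epsilon_j}\Pi_j$ be the spectral decomposition on the support. The $\epsilon_j$ generate a subgroup of $\R$ that is isomorphic to some $\mathbb Z^k$. Taking large boxes in this group, we obtain finite sets $\Lambda_m\subset\R$ with
\begin{align*}
|\Lambda_m\cap(\Lambda_m-\epsilon_j)|\,/\,|\Lambda_m|\to1\qquad\text{for all } j\,.
\end{align*}
Let $C$ have an orthonormal basis $\ket\gamma$ indexed by $\Lambda_m$. Let $C'\supseteq C$ have one indexed by the union of $\Lambda_m$ and all the sets $\Lambda_m-\epsilon_j$. Write $T$ and $T'$ for the operator $\sum_\gamma e^\gamma\proj\gamma$ on $C$ and on $C'$. Let $\theta=\proj\theta$ be the uniform superposition of the basis of $C$. The isometries $S_j:\ket\gamma\mapsto\ket{\gamma-\epsilon_j}$ from $C$ to $C'$ satisfy $\|S_j\ket\theta-\ket\theta\|\to0$.

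The operator $U:=\sum_jS_j\otimes\Pi_j$ is an isometry on $C\otimes\supp\sigma$, and
\begin{align}\label{eq_intertwine}
(T'\otimes\sigma)\,U=U\,(T\otimes\id)\,.
\end{align}
We count $C'$ as part of the reference and set $\rho_m:=U(\theta\otimes\rho)U^\dagger$. Then $\|\rho_m-\theta\otimes\rho\|_1\to0$, and
\begin{align}\label{eq_clockLimit}
\Delta(\rho_m,T'\otimes\sigma)=H(\rho_m)-H(\hat\rho_m)+\tr\rho_m\big(\log\sigma-\cE^\dagger(\log\hat\sigma)\big)\;\longrightarrow\;\Delta(\rho,\sigma)\,.
\end{align}
The terms with $\log T'$ cancel because $\cE$ preserves the trace. The entropies converge because the clock marginals are supported on the span of $\ket\theta$ and the $S_j\ket\theta$, whose dimension is bounded in $m$.

\begin{theorem}[Chain rule with a recovery term]\label{thm_recovery}
Let $\cE,\cF\in\TPCP(A,B)$ with $D(\cE\|\cF)<\infty$, and let $\rho\ll\sigma$ be states on $R\otimes A$. Then
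\begin{align*}
\Delta(\rho,\sigma)+D_{\mathbb M}\big(\rho\,\|\,\cR_{\sigma,\cF}\circ\cE(\rho)\big)\le\Dreg(\cE\|\cF)\,.
\end{align*}
\end{theorem}
\begin{proof}
Let $\omega>0$ act on $\supp\sigma$, and put $\sigma_m:=U(T\otimes\omega)U^\dagger$ and $Y:=T'\otimes\hat\sigma$. The chain rule and~\eqref{eq_intertwine} give
\begin{align}
\Dreg(\cE\|\cF)\ge\Delta(\rho_m,\sigma_m)&=\Delta(\rho_m,T'\otimes\sigma)+\tr\rho\log\omega-\tr\hat\rho_m(\log\hat\sigma_m-\log Y)\nonumber\\
&\ge\Delta(\rho_m,T'\otimes\sigma)+\tr\rho\log\omega+1-\tr\hat\rho_m\log'_Y(\hat\sigma_m)\,.\label{eq_recStep}
\end{align}
The last step is operator concavity of the logarithm on $\supp Y$. If $\hat\sigma_m$ is singular there, apply it to $\hat\sigma_m+\delta Y$ and let $\delta\to0$.

By~\eqref{eq_intertwine} we have $(T')^{-z}\,U\,T^z=U(\id\otimes\sigma^z)$. For $z=\frac{1+it}2$ this yields
\begin{align*}
Y^{-z}\hat\sigma_mY^{-\bar z}=\sum_{j,k}S_jS_k^\dagger\otimes\hat\sigma^{-z}\cF\big(\Pi_j\sigma^z\omega\sigma^{\bar z}\Pi_k\big)\hat\sigma^{-\bar z}\,.
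\end{align*}
These operators are bounded uniformly in $m$ and $t$. Moreover $\|\hat\rho_m-\theta\otimes\hat\rho\|_1\to0$ and $\bra\theta S_jS_k^\dagger\ket\theta\to1$. With~\eqref{eq_dLog} and the evenness of $\beta_0$ we obtain
\begin{align*}
\tr\hat\rho_m\log'_Y(\hat\sigma_m)\longrightarrow\int\beta_0(t)\tr\big[\hat\rho\,\hat\sigma^{-z}\cF(\sigma^z\omega\sigma^{\bar z})\hat\sigma^{-\bar z}\big]\dd t=\tr\omega\,\cR_{\sigma,\cF}(\hat\rho)\,.
\end{align*}
Let $m\to\infty$ in~\eqref{eq_recStep}, use~\eqref{eq_clockLimit}, and optimize over $\omega$ with~\eqref{eq_measured}.
\end{proof}

The second improvement replaces part of the regularized term by the single-letter one. For an operator $X$ on $\supp\sigma$ we write $X_t:=\sigma^{it}X\sigma^{-it}$. For operators on the output, the subscript refers to $\hat\sigma$ in the same way.

\begin{proposition}[A partly single-letter chain rule]\label{prop_average}
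In the setting of Theorem~\ref{thm_recovery}, let $P$ project onto $\supp\rho$, let $q:=\tr P$, and let $\lambda$ be $q$ times the smallest nonzero eigenvalue of $\rho$. Suppose that $\tr P_tL^\dagger L'$ is independent of $t$ for all $L,L'\in\cK$. Then
\begin{align*}
\Delta(\rho,\sigma)\le(1-\lambda)\Dreg(\cE\|\cF)+\lambda D(\cE\|\cF)\,.
\end{align*}
The assumption holds in particular if $\rho$ and $\sigma$ have the same support.
\end{proposition}
\begin{proof}
Write $\rho=\sum_{k=1}^qp_k\proj k$ in an eigenbasis, and define isometries on $C$ by $J_k\ket\gamma:=U(\ket\gamma\otimes\ket k)$. By~\eqref{eq_intertwine}, $T'\otimes\sigma$ is the orthogonal direct sum of the operators $J_kTJ_k^\dagger$ and a remainder. Hence~\eqref{eq_directSum} gives
\begin{align*}
\Delta(\rho_m,T'\otimes\sigma)\le\sum_kp_k\delta_k\le(1-\lambda)\Dreg(\cE\|\cF)+\frac\lambda q\sum_k\delta_k\,,\qquad\delta_k:=\Delta(J_k\theta J_k^\dagger,J_kTJ_k^\dagger)\,.
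\end{align*}
The second step uses $p_k\ge\lambda/q$ and $\delta_k\le\Dreg(\cE\|\cF)$. By~\eqref{eq_clockLimit} it remains to show that $\frac1q\sum_k\delta_k\le D(\cE\|\cF)$.

Add a register with basis $\ket{\bar k}$ to the reference, and let $J:=q^{-1/2}\sum_k\ket{\bar k}\otimes J_k$. The isometries $J$ and $J_k$ all give the same input relative entropy $D(\theta\|T)$. Measuring the new register at the output and using data processing, we get
\begin{align*}
\frac1q\sum_k\delta_k\le\Delta(J\theta J^\dagger,JTJ^\dagger)\,.
\end{align*}
For $L,L'\in\cK$ we compute
\begin{align*}
\bra\gamma J^\dagger L^\dagger L'J\ket{\gamma'}=\frac1q\sum_{j,l:\ \epsilon_j-\epsilon_l=\gamma-\gamma'}\tr P\,\Pi_jL^\dagger L'\Pi_l=\frac{\delta_{\gamma\gamma'}}q\tr PL^\dagger L'\,,
\end{align*}
because the sum is the coefficient of $e^{-it(\gamma-\gamma')}$ in the constant function $\tr P_tL^\dagger L'$. These are the Knill--Laflamme conditions~\cite{KL}. If $\ket\psi$ purifies $P/q$, they say that $LJ\ket\gamma\mapsto\ket\gamma\otimes L\ket\psi$ preserves inner products. The Kraus operators of both channels lie in $\cK$, so this isometry maps $\cE(J\theta J^\dagger)$ to $\theta\otimes\cE(\psi)$ and $\cF(JTJ^\dagger)$ to $T\otimes\cF(\psi)$. Therefore
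\begin{equation*}
\Delta(J\theta J^\dagger,JTJ^\dagger)=D\big(\cE(\psi)\|\cF(\psi)\big)\le D(\cE\|\cF)\,.\qedhere
\end{equation*}
\end{proof}

\subsection{Dimension of the reference system}\label{sec_reference}
We now show that equality in the chain rule forces the assumption of Proposition~\ref{prop_average}. To answer~\eqref{eq_hope} we must first deal with suprema. Even in fixed dimension, both relative entropies in $\Delta$ may diverge along a maximizing sequence. The next lemma shows that nothing is gained in this way.

\begin{lemma}[Attainment at bounded rank]\label{lem_attained}
Let $D(\cE\|\cF)<\infty$. Let $\Delta_k$ be the supremum of $\Delta(\rho,\sigma)$ over all $R$ and all states $\rho\ll\sigma$ with $\sigma$ of rank at most $k$. Then $\Delta_k$ is attained.
\end{lemma}
\begin{proof}
We use induction on $k$. We may fix $\dim R=k\dim A$ and rescale $\sigma$ to have operator norm one. Take a convergent maximizing sequence along which the rank of $\sigma$ is constant. We suppress the index of the sequence, and $c$ denotes positive constants that do not depend on it. Put $F_s(Y):=s(Y+s)^{-1}$. This function is operator decreasing, takes values between $0$ and $\id$, and satisfies
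\begin{align}\label{eq_logInt}
-\log y=\int_0^\infty\big(F_s(y)-F_s(1)\big)\frac{\mathrm ds}s\,.
\end{align}

Suppose first that the rank of $\sigma$ does not drop in the limit, which is always so for $k=1$. Then $\rho\le c\sigma$ and $\hat\rho\le c\hat\sigma$. Hence $\tr\rho F_s(\sigma)\le cs$ and $\tr\hat\rho F_s(\hat\sigma)\le cs$. By~\eqref{eq_logInt} and dominated convergence, the limit point attains $\Delta_k$.

Otherwise there is a splitting $\sigma=\sigma'+\sigma''$ by nonzero spectral projections $Q'$ and $Q''$, with $Q'\le c\sigma'$ and $\eps:=\|\sigma''\|\to0$. Both parts have rank at most $k-1$, and we may assume that $Q'$ and $Q''$ converge. Let $\rho':=Q'\rho Q'$ and $\rho'':=Q''\rho Q''$. With a Stinespring isometry $V$ of $\cE$, define $x:=VQ'\rho^{1/2}$ and $y:=VQ''\rho^{1/2}$. These are orthogonal in the Hilbert--Schmidt inner product. By~\eqref{eq_logInt} and $F_s(\hat\sigma)\le F_s(\hat\sigma')$,
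\begin{align}\label{eq_split}
\Delta(\rho,\sigma)\le\Delta(\rho',\sigma')+\Delta(\rho'',\sigma'')+E+\int_0^\infty\big(2b(s)-e(s)\big)\frac{\mathrm ds}s\,,
\end{align}
where
\begin{align*}
E&:=\big[H(\rho)-H(\rho')-H(\rho'')\big]-\big[H(\hat\rho)-H(\hat\rho')-H(\hat\rho'')\big]\,,\\
b(s)&:=|\langle x,F_s(\hat\sigma)y\rangle|\,,\qquad e(s):=\big\langle y,\big(F_s(\hat\sigma'')-F_s(\hat\sigma)\big)y\big\rangle\ge0\,.
\end{align*}
The first two terms on the right of~\eqref{eq_split} sum to at most $\Delta_{k-1}$, and $E$ is bounded.

Let $h(s):=\langle y,(\id-F_s(\hat\sigma))y\rangle$, which is non-increasing in $s$. By orthogonality we also have $b(s)=|\langle x,(\id-F_s(\hat\sigma))y\rangle|$. The Cauchy--Schwarz inequality and $\hat\rho'\le c\hat\sigma'$ give
\begin{align*}
b(s)^2\le\tr\hat\rho'F_s(\hat\sigma')\le cs\,,\qquad b(s)\le c/s\,,\qquad b(s)^2\le h(s)\,.
\end{align*}
By the first two bounds, $b(s)/s$ has a fixed integrable majorant. The left-hand side of~\eqref{eq_split} is bounded below, so $\int e(s)\dd s/s\le c$. Since $e(s)\ge h(s)-c\eps/s$, we find for each $s>\eps$ that
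\begin{align*}
h(s)\log\frac s\eps\le\int_\eps^sh(s')\frac{\mathrm ds'}{s'}\le c\,.
\end{align*}
Thus $h(s)\to0$ for every fixed $s$. By dominated convergence, $\int b(s)\dd s/s\to0$.

It remains to evaluate $E$ at the limit point. There $h=0$, so $\hat\rho''$ is orthogonal to $\hat\sigma$, while $\hat\rho'\ll\hat\sigma$. Hence $\hat\rho'+\hat\rho''$ is the pinching of $\hat\rho$ by the support projection of $\hat\sigma$. It follows that
\begin{align*}
E=D(\hat\rho\|\hat\rho'+\hat\rho'')-D(\rho\|\rho'+\rho'')\le0
\end{align*}
by data processing. So $\Delta_k\le\Delta_{k-1}$, and the induction hypothesis applies.
\end{proof}

The next lemma adapts the stationarity argument of~\cite[Section~4]{XF} to unequal input states.

\begin{lemma}[Marginals at equality]\label{lem_marginals}
Suppose that states $\rho\ll\sigma$ satisfy $\Delta(\rho,\sigma)=\Dreg(\cE\|\cF)<\infty$. Then $\tr_B\hat\rho_t=\tr_A\rho_t$ for all $t\in\R$.
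\end{lemma}
\begin{proof}
Let $X$ be Hermitian and $g:=(\id+\eps X)^{1/2}$. Then
\begin{align*}
\tr g\rho g\log(g\sigma g)=\tr\sigma^{-1/2}\rho\,\sigma^{-1/2}\,\eta\big(\sigma+\eps\sigma^{1/2}X\sigma^{1/2}\big)\,,
\end{align*}
and the derivative at $\eps=0$ is $\tr X\eta'_\sigma(\rho)$. The same holds with $\sigma$ replaced by $\rho$. By~\eqref{eq_dEta}, the derivative of $D(g\rho g\|g\sigma g)$ is therefore $\tr X\Theta(\rho,\sigma)$, where
\begin{align*}
\Theta(\rho,\sigma):=\eta(\rho)-\tfrac12\{\rho,\log\sigma\}+\int\mu(t)(\rho_t-\rho)\dd t\,.
\end{align*}
Let $X$ act on $R$ only, so that $g$ commutes with both channels. The function $\Delta(g\rho g,g\sigma g)-\Dreg(\cE\|\cF)\tr g\rho g$ has a maximum at $\eps=0$. Hence
\begin{align}\label{eq_stationary}
\tr_B\Theta(\hat\rho,\hat\sigma)-\tr_A\Theta(\rho,\sigma)=\Dreg(\cE\|\cF)\,\rho_R\,.
\end{align}

Now add a qubit to the reference, with $\rho':=\proj+$ and $\sigma':=\diag(e^\nu,1)$. This leaves $\Delta$ unchanged, so~\eqref{eq_stationary} also holds for the enlarged pair. With $\rho'_t:=\sigma'^{\,it}\rho'\sigma'^{-it}$ we have
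\begin{align*}
\Theta(\rho\otimes\rho',\sigma\otimes\sigma')=\Theta(\rho,\sigma)\otimes\rho'+\rho\otimes\Theta(\rho',\sigma')+\int\mu(t)(\rho_t-\rho)\otimes(\rho'_t-\rho')\dd t\,,
\end{align*}
and likewise at the output. Put $\delta(t):=\tr_B\hat\rho_t-\tr_A\rho_t$, so that $\delta(0)=0$. Comparing the two instances of~\eqref{eq_stationary} and taking an off-diagonal entry on the qubit gives
\begin{align*}
\int\mu(t)\,\delta(t)\,(e^{i\nu t}-1)\dd t=0\qquad\text{for all }\nu\in\R\,.
\end{align*}
Differentiating in $\nu$ shows that the integrable function $t\mu(t)\delta(t)$ has vanishing Fourier transform. Thus $\delta=0$.
\end{proof}

\begin{theorem}[A finite reference suffices only for additive pairs]\label{thm_dichotomy}
Let $\cE,\cF\in\TPCP(A,B)$, and assume that $J^{\cF}>0$ or that $\supp J^{\cE}=\supp J^{\cF}$. The following are equivalent.
\begin{enumerate}
\item[(i)] The pair is additive.
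\item[(ii)] $D^A_r(\cE\|\cF)=\Dreg(\cE\|\cF)$ for some finite $r$.
\item[(iii)] Equality holds in~\eqref{eq_chain} for some finite-dimensional $R$ and some states $\rho_{RA}\ll\sigma_{RA}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (i) holds, then (ii) holds with $r=\dim A$, by taking $\rho=\sigma$. Lemma~\ref{lem_attained} with $k=r\dim A$ shows that (ii) implies (iii).

Assume (iii). Let $\Pi$, $P$ and $\hat P$ project onto the supports of $\sigma$, $\rho$ and $\hat\rho$, and let $Q:=\Pi-P$. Theorem~\ref{thm_recovery} gives $\cR_{\sigma,\cF}(\hat\rho)=\rho$. Summing over the Kraus operators $L$ of $\cF$, we get
\begin{align*}
0=\tr Q\,\cR_{\sigma,\cF}(\hat\rho)=\int\beta_0(t)\sum_L\big\|\hat\rho^{1/2}\hat\sigma^{-\bar z}L\sigma^{\bar z}Q\big\|_2^2\dd t\,.
\end{align*}
So for $L\in\cK$ the entire function $\zeta\mapsto\hat P\hat\sigma^{-\zeta}L\sigma^\zeta Q$ vanishes on a line, and hence everywhere. At $\zeta=it$ this says that
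\begin{align}\label{eq_oneSide}
\hat P_tLQ_t=0\qquad\text{for all }L\in\cK\text{ and }t\in\R\,.
\end{align}
We claim that
\begin{align}\label{eq_twoSides}
P_tL^\dagger L'Q_t=0\qquad\text{for all }L,L'\in\cK\text{ and }t\in\R\,.
\end{align}

Suppose first that $J^{\cF}>0$. Then $\cK$ contains all operators from $A$ to $B$. Applying~\eqref{eq_oneSide} to the matrix units and summing gives $\tr\hat\rho_t(\tr_AQ_t\otimes\id_B)=0$. By Lemma~\ref{lem_marginals}, the operators $\tr_A\rho_t$ and $\tr_AQ_t$ thus have orthogonal supports in $R$. Since $L^\dagger L'$ acts only on $A$, this proves~\eqref{eq_twoSides}.

Suppose next that the Choi matrices have the same support. Then the Kraus operators of $\cE$ span $\cK$, so $\hat PLP=LP$ for $L\in\cK$. With~\eqref{eq_oneSide} at $t=0$ we get $\hat PL\Pi=LP$, and therefore $\tr\hat P\hat\sigma=\tr P\sigma$. Using~\eqref{eq_oneSide} for general $t$,
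\begin{align*}
\tr\hat P_t\,\cF(P_t\sigma P_t)=\tr\hat P_t\hat\sigma=\tr\hat P\hat\sigma=\tr P\sigma=\tr\cF(P_t\sigma P_t)\,.
\end{align*}
Hence $\hat P_tLP_t=LP_t$. It follows that $P_tL^\dagger L'Q_t=P_tL^\dagger\hat P_tL'Q_t=0$, which is again~\eqref{eq_twoSides}.

By~\eqref{eq_twoSides} and its adjoint, each operator $M:=\Pi L^\dagger L'\Pi$ commutes with every $P_t$. Consequently
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\tr P_tM=i\tr\big([\log\sigma,P_t]\,M\big)=i\tr\big(\log\sigma\,[P_t,M]\big)=0\,.
\end{align*}
Proposition~\ref{prop_average} now gives $\Dreg(\cE\|\cF)\le(1-\lambda)\Dreg(\cE\|\cF)+\lambda D(\cE\|\cF)$ with $\lambda>0$, which implies (i).
\end{proof}

\begin{corollary}\label{cor_generic}
Let $\dim A,\dim B\ge2$. For almost every pair $\cE,\cF\in\TPCP(A,B)$ we have $D^A_r(\cE\|\cF)<\Dreg(\cE\|\cF)$ for every finite $r$.
\end{corollary}
\begin{proof}
Almost every pair has $J^{\cF}>0$, and almost every pair satisfies $D(\cE^{\otimes2}\|\cF^{\otimes2})>2D(\cE\|\cF)$ by~\cite[Section~6]{XF}.
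\end{proof}

The conclusion also holds for the two generalized amplitude damping channels whose non-additivity was found numerically in~\cite[Proposition~3.1]{FFRS}, since the second of them has a positive definite Choi matrix. The statement in~\cite{FFRS} that some states always achieve equality in the chain rule is therefore valid only in the sense of the supremum~\eqref{eq_collapse}.

\begin{remark}[A non-additive pair with an exact solution]\label{rmk_exact}
Theorem~\ref{thm_dichotomy} is false if one assumes only $D(\cE\|\cF)<\infty$. Let $A=\CC^2$ and
\begin{align*}
\ket{v_0}:=\ket0\,,\qquad\ket{v_1}:=-\ket0-\ket1\,,\qquad\ket{v_2}:=\ket1\,.
\end{align*}
As $\sum_j\|v_j\|^2=4$, the block matrix with entries $\frac13\delta_{jk}\id-\frac1{12}\ket{v_j}\bra{v_k}$ is positive semidefinite. So its entries equal $K_j^\dagger K_k$ for suitable $K_j:\CC^2\to\CC^6$. Take $(\tau_0,\tau_1,\tau_2):=(\frac12,\frac14,\frac18)$ in~\eqref{eq_class}, so that $W\le\frac78\id$. Since $\sum_j\ket{v_j}=0$, the operator $V$ is an isometry and $N=a\,\id$ with $a=\log4$. Furthermore
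\begin{align*}
V_t^\dagger V_t=\id-\tfrac1{12}\proj{v(t)}\,,\qquad\ket{v(t)}:=(1-2^{it})\big(\ket0-2^{it}\ket1\big)\,.
\end{align*}
Thus $G_n\le na\,\id$ for all $n$. The vectors $\ket{v(t)}$ span $\CC^2$, so $G_1<a\,\id$.

Now let $\rho:=\proj+$ and $\sigma:=\diag(\sigma_0,\sigma_1)=\diag(\frac13,\frac23)$, with no reference system. For an integer $d$ put $\ket{y_d}:=\sum_{l-j=d}K_j\ket l$. One checks that $\sum_{l-j=d}\langle v_j|l\rangle=0$ for each $d$. Hence $\bra lK_j^\dagger\ket{y_d}$ equals $\frac13$ if $l-j=d$, and vanishes otherwise. The product $\tau_j\sigma_l$ depends only on $d=l-j$, so $\hat\sigma\ket{y_d}=\tau_j\sigma_l\ket{y_d}$. Since $V\ket+=2^{-1/2}\sum_d\ket{y_d}$, we obtain
\begin{align*}
D(\hat\rho\|\hat\sigma)=-\frac16\sum_{j,l}\log(\tau_j\sigma_l)=a+D(\rho\|\sigma)\,.
\end{align*}
Together with Lemma~\ref{lem_tangent} and~\eqref{eq_chain}, this shows that
\begin{align*}
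D(\cE\|\cF)<D^A_1(\cE\|\cF)=\Dreg(\cE\|\cF)=\log4\,.
\end{align*}
\end{remark}

\subsection{Consequences for channel discrimination}\label{sec_disc}
In asymmetric channel discrimination one uses an unknown channel $n$ times and must decide whether it is $\cE$ or $\cF$. The \emph{Stein exponent} is the best decay rate of the type-II error when the type-I error is small. It equals $\Dreg(\cE\|\cF)$ for both parallel and adaptive strategies~\cite{WW,FFRS}, and this is now known for every fixed type-I error in $(0,1)$~\cite{SS,WY,GJL,ZW}.

By Theorem~\ref{thm_noFormula}, Stein's lemma for quantum channels has no single-letter form when $\dim A\ge2$ and $\dim B\ge5$. In these dimensions every finite-letter upper or lower bound on the exponent is strict on a nonempty open set of pairs. The regularized sandwiched R\'enyi divergences of order $\alpha>1$ determine the strong converse exponent~\cite{FF} and tend to $\Dreg$ as $\alpha\downarrow1$~\cite{SS,WY,GJL,ZW}. Since limits preserve definability, they have no finite-letter formula as a function of $(\alpha,\cE,\cF)$ either. Whether Theorem~\ref{thm_noFormula} extends to output dimensions below five remains open.

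Theorem~\ref{thm_dichotomy} also limits adaptive strategies. Suppose that a strategy keeps, besides the channel input, a quantum register of dimension $r$ and a classical record of any size. By~\eqref{eq_directSum}, each use of the channel raises the relative entropy between the two hypotheses by at most $D^A_r(\cE\|\cF)$, and the operations between uses cannot raise it. The exponent at vanishing type-I error is therefore at most $D^A_r(\cE\|\cF)$. For every non-additive pair covered by Theorem~\ref{thm_dichotomy}, this is strictly below the Stein exponent, however large $r$ is.

\begin{thebibliography}{99}
\small
\bibitem{Aberg} J.~\AA berg. Catalytic coherence. \emph{Phys. Rev. Lett.} 113, 150402, 2014.
\bibitem{Agarwal} M.~Agarwal. Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels. Preprint, 2018.
\bibitem{BFT} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107, 2239--2265, 2017.
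\bibitem{BW} V.~Blakaj and M.~M. Wolf. Transcendental properties of entropy-constrained sets. \emph{Ann. Henri Poincar\'e} 24, 349--362, 2023.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{FFRS} K.~Fang, O.~Fawzi, R.~Renner, and D.~Sutter. A chain rule for the quantum relative entropy. \emph{Phys. Rev. Lett.} 124, 100501, 2020. Numbering as in arXiv:1909.05826.
\bibitem{FF} H.~Fawzi and O.~Fawzi. Defining quantum divergences via convex optimization. \emph{Quantum} 5, 387, 2021.
\bibitem{FR} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 575--611, 2015.
\bibitem{GJL} M.~Gao, Z.~Ji, and C.~Liu. Quantum channel Stein's lemma with an exponential strong converse. arXiv:2609.27196, 2026.
\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19, 2955--2978, 2018.
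\bibitem{KL} E.~Knill and R.~Laflamme. Theory of quantum error-correcting codes. \emph{Phys. Rev. A} 55, 900--911, 1997.
\bibitem{SS} L.~Schmitt and D.~Sutter. The regularized channel R\'enyi divergence is continuous. arXiv:2609.29885, 2026.
\bibitem{SBT} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352, 37--58, 2017.
\bibitem{Qss} Symmetric-side channels, Fisher informations and dimensionality. arXiv:2612.21041, 2026.
\bibitem{Takesaki} M.~Takesaki. Duality for crossed products and the structure of von Neumann algebras of type III. \emph{Acta Math.} 131, 249--310, 1973.
\bibitem{WY} J.~Wang and Y.~Yang. Continuity of regularized channel R\'enyi divergences. arXiv:2609.28635, 2026.
\bibitem{WW} X.~Wang and M.~M. Wilde. Resource theory of asymmetric distinguishability for quantum channels. \emph{Phys. Rev. Research} 1, 033169, 2019.
\bibitem{WBHK} M.~M. Wilde, M.~Berta, C.~Hirche, and E.~Kaur. Amortized channel divergence for asymptotic quantum channel discrimination. \emph{Lett. Math. Phys.} 110, 2277--2336, 2020.
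\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094, 1996.
\bibitem{Xiao} M.~Xiao. The uncomputability of quantum capacity. arXiv:2612.19998, 2026.
\bibitem{XF} Y.~Xu and K.~Fang. Finite attainment and efficient computation of regularized quantum channel relative entropy. arXiv:2611.02425, 2026.
\bibitem{ZW} C.~Zhu and X.~Wang. Quantum channel Stein theorem beyond definite causal order. arXiv:2609.30268, 2026.
\end{thebibliography}

\end{document}
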